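# Sharp resolution limits of the local time-decoupled squared Wasserstein-2 method for reconstructing uncertain parameters in dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local time-decoupled squared Wasserstein-2 method of Xia, Shen, Maini, Gaffney and Mogilner learns the distribution of the parameters of a dynamical system from $N$ trajectories. We determine the smallest parameter spread $\varepsilon$ that it can detect. If the parameter competes with another source of randomness of dimension $k\ge3$, the threshold is $\varepsilon\asymp N^{-1/k}$. We prove this for random initial states in nonlinear ODEs, for parameters of larger magnitude in nonlinear ODEs, and for Wiener noise in linear SDEs. In the last two cases, below the threshold, every global minimizer of the expected loss gives the parameter *exactly zero* variance. The main tool is a new isolation lemma for random Euclidean matching, which is sharp in its dependence on the number of points.

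**Highlights**

- Wasserstein training has a phase transition below which an identifiable random parameter is reported to be deterministic. We locate it up to constant factors.
- In an optimal matching of two random $N$-point clouds in dimension $k\ge2$, the probability that a typical point can change partner at extra cost at most $s$ is $O(N^{2/k}s)$, for every $s>0$.

## 1. Introduction

Rate constants differ from cell to cell and from patient to patient. Recovering their distribution from time series requires separating this variability from every other reason why trajectories differ. Initial states vary, the dynamics may be noisy, and other parameters may vary on a much larger scale.

Wasserstein distances are natural losses for this task because they need only simulations of the model [4]. Building on [2], Xia et al. [1] train a stochastic neural network (SNN) to generate parameters. Their loss groups trajectories by initial state and compares observed with simulated states, one time at a time, in the squared Wasserstein-2 ($W_2$) distance. They show that an accurate parameter distribution has a small loss, and ask whether minimizing the loss is also sufficient for reconstruction. They single out the separation of parameter uncertainty from initial and intrinsic randomness as a major difficulty. They also observe that parameters of small magnitude are reconstructed poorly. Later work gives better upper bounds on the sampling error when magnitudes differ [3], but these bounds do not say what happens to the small components.

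Empirical Wasserstein losses are known to be biased. Bellemare et al. [5] gave Bernoulli examples with wrong, and even deterministic, minimizers. Fatras et al. [6] and Boïté et al. [8] studied expected minibatch costs and plans. Jang and Noh [7] computed the bias of the minimizer in one-dimensional location-scale families. For entropic transport and rate-distortion problems, collapse below a critical variance is well known [9, 10]. There the coupling has an explicit Gibbs form, which an exact matching lacks. To our knowledge, these works do not give a sharp threshold for exact collapse under the multidimensional $W_2$ loss.

As an illustration, consider
$$\mathrm d\boldsymbol X=(u,v)\,\mathrm dt,\qquad \boldsymbol X(0)=0,$$
where $u\in\mathbb R^k$ varies on scale one and $v$ on scale $\varepsilon$. Moving the $v$-coordinate of one simulated point by $h$ has a convex cost of order $h^2$. It gains at most about $\varepsilon h$ through a change of partner. Such a change is possible only if the point's *margin* $g$, the cost of its cheapest change of partner, is at most about $\varepsilon h$. Exact collapse should therefore occur when
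$$\varepsilon h\,\mathbb P(g\lesssim\varepsilon h)\ll h^2\qquad\text{for all small }h.$$
This calls for a bound on $\mathbb P(g\le s)$ that is linear in $s$ and sharp in $N$. Classical isolation and uniqueness results [12, 13, 14] rely on independent edge weights, whereas here $N^2$ costs are functions of only $2N$ points. We prove the required geometric version. A different notion of stability for random optimization problems is studied in [15].

Our contributions are the following.

- With random initial states in $\mathbb R^d$, the method needs $N\gtrsim\varepsilon^{-d}$ trajectories, whatever the neighborhood size. This order is sharp (Theorem 2.1).
- A parameter competing with $k\ge2$ larger ones is reconstructed as a point mass if its relative spread is below $cN^{-1/k}$. For $k\ge3$ it is reconstructed consistently above this scale (Theorem 2.2). This is our main result.
- In linear SDEs in dimension $d\ge3$, the minimizer is a point mass below $cN^{-1/d}$ and ceases to be one above $CN^{-1/d}$ (Theorem 2.3).
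- We prove the sharp margin estimate for random Euclidean matching, with perturbed costs (Theorem 3.1).

Section 2 states the resolution limits and Section 3 the margin estimate. Section 4 checks the hypotheses for two models from [1], and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2. Resolution limits of the local time-decoupled squared $W_2$ loss function

Let $\Theta\subset\mathbb R^\ell$ be compact and convex, and let $\mathcal T\subset(0,T]$ be a finite set of observation times.

**Definition 2.1.** Let $(x_i,\theta_i)_{i\le N}$ be independent with law $\nu_0\otimes\mu$. Independently, let $(\hat\theta_j)_{j\le N}$ be independent with law $\hat\mu$. The trajectories $X_i(t)$ and $\hat X_i(t)$ both start at $x_i$ and have parameters $\theta_i$ and $\hat\theta_i$. Any driving noises are independent. For $\delta\in(0,\infty]$, put $I_b=\{j:|x_j-x_b|\le\delta\}$. The **expected loss** is
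$$\mathcal L(\hat\mu)=\sum_{t\in\mathcal T}\mathbb E\bigg[\frac1N\sum_{b=1}^N\frac1{|I_b|}\min_{\sigma}\sum_{j\in I_b}|X_{\sigma(j)}(t)-\hat X_j(t)|^2\bigg],\tag{2.1}$$
where $\sigma$ ranges over the permutations of $I_b$.

Up to a constant factor, this is the expectation of the training loss of [1]. Since SNNs approximate general distributions in $W_2$ [1], we study the minimizers over probability measures on $\Theta$. They exist by continuity and compactness. Throughout, $c,C>0$ may change from line to line and never depend on $N$, $\varepsilon$, $\delta$ or $\mu$.

We first consider the ODE
$$\mathrm d\boldsymbol X=\boldsymbol f(\boldsymbol X,t;\theta)\,\mathrm dt,\qquad \boldsymbol X\in\mathbb R^d,\tag{2.2}$$
with $\boldsymbol f$ of class $C^2$. We assume that solutions exist on $[0,T]$ for all $\theta\in\Theta$ and all initial states in a compact convex set $K$. The solution map is denoted by $F_t(x,\theta)$.

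**Theorem 2.1 (random initial states).** Suppose that $\nu_0$ has a bounded density on $K$ and that
$$\sum_{t\in\mathcal T}|F_t(x,\theta)-F_t(x,\theta')|^2\ge c_0|\theta-\theta'|^2\qquad(x\in K,\ \theta,\theta'\in\Theta)\tag{2.3}$$
for some $c_0>0$. Let $\mu$ be supported within distance $\varepsilon\le1$ of a point $\theta_0\in\Theta$, and let $\hat\mu$ minimize $\mathcal L$.

1. If $N\varepsilon^d\le c$, then for every $\delta$ there is $\bar\theta\in\Theta$ such that
$$\int\min\Big\{\frac{|\theta-\bar\theta|^2}{\varepsilon^2},1\Big\}\,\hat\mu(\mathrm d\theta)\le CN\varepsilon^d.$$
2. Suppose that a single term of the sum in (2.3) satisfies the lower bound. If $N\varepsilon^d\to\infty$ and $N^{-1/d}\ll\delta\ll\varepsilon$, then $W_2(\mu,\hat\mu)/\varepsilon\to0$.

The proof, in Appendix A, is elementary. Condition (2.3) says that each trajectory determines its own parameter, so the failure in part 1 is caused by the loss and not by a lack of information. Its exponent is the dimension of the state, even if there is only one parameter.

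Next we remove this obstruction by starting all $N$ trajectories at one state. Then every $I_b$ is the whole data set, and we write $F_t(\theta)$. Split the parameter as
$$\theta=\theta_0+a(u,v),\qquad u\in[-1,1]^k,\quad v\in\mathbb B,$$
where $\mathbb B$ is the closed unit ball of $\mathbb R^{\ell-k}$ and $a>0$ is the overall scale. Let $\mathcal P_M$ be the set of probability densities supported on $[-1,1]^k$ with
$$p\le M,\qquad \|p(\cdot+b)-p\|_{L^1(\mathbb R^k)}\le M|b|\quad(b\in\mathbb R^k).\tag{2.4}$$

The true law of $(u,v)$ is $p\otimes\rho$, where $p\in\mathcal P_M$ and $p\ge1/M$ on the cube. The two blocks are generated separately, as they are by the two SNNs in [1, Example 4.4]. Thus we minimize $\mathcal L(\hat p,\hat\rho)$ over all laws $\hat\rho$ on $\mathbb B$ and all $\hat p$ in a class $\mathcal P$ with $p\in\mathcal P\subseteq\mathcal P_M$. The choice $\mathcal P=\{p\}$ means that the law of the large parameters is known.

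**Theorem 2.2 (parameters of different magnitudes).** Let $k\ge2$, and suppose that $DF_t(\theta_0)$ is injective for every $t\in\mathcal T$. There are $a_0,c,N_0>0$, depending only on the system, $\mathcal T$ and $M$, such that the following holds for $a\le a_0$. Let $\rho$ be any law supported in $\{|v|\le\varepsilon\}$, where $\varepsilon\le1$, and let $(\hat p,\hat\rho)$ be any minimizer.

1. If $N\ge N_0$ and $\varepsilon\le cN^{-1/k}$, then **$\hat\rho$ is a point mass**.
2. If $k\ge3$ and $\varepsilon N^{1/k}\to\infty$, then $W_2(\rho,\hat\rho)/\varepsilon\to0$.

The proof is in Appendix B. The scale $a$ is fixed as $N$ grows, so the nonlinearity does not disappear in the limit. Again, each trajectory determines its own $(u,v)$.

Finally, consider the linear SDE with random forcing
$$\mathrm d\boldsymbol X=(A\boldsymbol X+H\theta)\,\mathrm dt+\Sigma\,\mathrm d\boldsymbol B_t,\qquad \boldsymbol X(0)=x_0.\tag{2.5}$$
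Its solution is $e^{tA}x_0+H_t\theta+G_t$, where $H_t=\int_0^te^{sA}H\,\mathrm ds$ and $G_t$ is a centered Gaussian vector with covariance $\Gamma_t$.

**Theorem 2.3 (intrinsic noise).** Let $d\ge3$. Suppose that every $\Gamma_t$, $t\in\mathcal T$, and the matrix $\sum_{t\in\mathcal T}H_t^\top H_t$ are invertible. Let $\mu$ be any law on $\Theta$, with mean $\bar\theta$ and variance $\varepsilon^2=\mathbb E|\theta-\bar\theta|^2$.

1. If $N\ge N_0$ and $\varepsilon\le cN^{-1/d}$, then the unique minimizer of $\mathcal L$ is the point mass at $\bar\theta$.
2. If $CN^{-1/d}\le\varepsilon\le c$ and $\bar\theta$ is interior to $\Theta$, then no minimizer is a point mass.

The proof is in Appendix C.

The last two theorems share an optimality condition of the kind familiar from mixture estimation [19]. Suppose that all trajectories start at one state. Fix $t$, write $X_i=X_i(t)$ and $Y_j=\hat X_j(t)$, and call $i$ a *row* and $j$ a *column*. Let $c_i$ be the least total cost of matching columns $2,\dots,N$ to the rows other than $i$. The total optimal cost when $Y_1=y$ is
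$$\varphi_t(y)=\min_i\big(|X_i-y|^2+c_i\big).\tag{2.6}$$

**Lemma 2.1.** Let $\hat\mu$ be a minimizer, and let $\Phi(\theta)=\sum_t\mathbb E[\varphi_t(Y_1)\mid\hat\theta_1=\theta]$. Every point of $\operatorname{supp}\hat\mu$ minimizes $\Phi$ on $\Theta$. In Theorem 2.2 the same holds for $\hat\rho$, with conditioning on $\hat v_1=v$.

*Proof.* The loss at $(1-\tau)\hat\mu+\tau\delta_\theta$ is a polynomial in $\tau$. By symmetry of the columns, its derivative at zero is $\Phi(\theta)-\int\Phi\,\mathrm d\hat\mu$. This is nonnegative for every $\theta$, is continuous in $\theta$, and has $\hat\mu$-integral zero. The argument for $\hat\rho$ is identical. ∎

## 3. A margin estimate for random Euclidean matching

Let $k\ge2$, and let $B_R$ be the closed ball of radius $R$ in $\mathbb R^k$. Let $Z_1,\dots,Z_N,\hat Z_1,\dots,\hat Z_N$ be independent points of $B_R$ with densities bounded by $M$. They need not be identically distributed. Define $r\asymp N^{-1/k}$ by
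$$MN\operatorname{vol}(B_{4r})=\tfrac12.\tag{3.1}$$

Let $\pi_{ij}(z,w)$ be deterministic $C^2$ functions which satisfy, at every point of $B_R\times B_R$ and for all indices,
$$|\nabla\pi_{ij}|\le M,\qquad \big\|D^2\big(\pi_{ij}-\langle z,w\rangle\big)\big\|\le\tfrac1{10},\tag{3.2}$$
$$|\nabla\pi_{ij}-\nabla\pi_{i'j'}|\le r.\tag{3.3}$$
Quadratic matching corresponds to $\pi_{ij}=\langle z,w\rangle$. Arbitrary constants may be added to the individual $\pi_{ij}$.

**Definition 3.1.** The profit of a permutation $\tau$ is $P_\tau=\sum_j\pi_{\tau(j)j}(Z_{\tau(j)},\hat Z_j)$. If $\sigma$ maximizes the profit, the **margin** of column $j$ is
$$g_j=\min\{P_\sigma-P_\tau:\tau(j)\ne\sigma(j)\}.$$

**Theorem 3.1.** Under (3.2), the optimal permutation is almost surely unique. If (3.3) also holds, then
$$\frac1N\sum_{j=1}^N\mathbb P(g_j\le s)\le C(k,M,R)\,N^{2/k}s\qquad\text{for all }s>0.\tag{3.4}$$

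The power of $N$ is optimal for uniform points on a cube with $k\ge3$. Indeed, exchanging partners with a nearest neighbor then costs $O(N^{-2/k})$ on average. The restriction $k\ge2$ is necessary. For $k=1$ and $N=2$, the margin is a product of two independent spacings, and $\mathbb P(g_1\le s)\asymp s\log(1/s)$ as $s\to0$.

The proof, in Appendix D, uses two lemmas. The first handles near-ties that a small displacement can break.

**Lemma 3.1.** Let $\{P_\tau\}$ be finitely many $C^2$ functions on a compact convex set $K\subset B_R$, with $|\nabla P_\tau|,\|D^2P_\tau\|\le\Lambda$. For $\lambda>0$, let $\Delta_\lambda(z)$ be the largest value of $|\nabla P_\sigma(z)-\nabla P_\tau(z)|$ over pairs such that $\sigma$ is maximal at $z$ and
$$P_\sigma(z)-P_\tau(z)\le\lambda|\nabla P_\sigma(z)-\nabla P_\tau(z)|.$$
Then $\int_K\Delta_\lambda\,\mathrm dz\le C(k,R)\Lambda\lambda$.

*Proof.* Add $\Lambda|z|^2/2$ to every $P_\tau$. This makes them convex and does not change $\Delta_\lambda$. Let $P$ be the supremum of all their tangent planes at points of $K$. It is convex and $(1+R)\Lambda$-Lipschitz on $\mathbb R^k$, and it equals $\max_\tau P_\tau$ on $K$.

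Put $h=2\sqrt k\lambda$. For a pair attaining $\Delta_\lambda(z)$, choose a signed coordinate vector $e$ with $\langle\nabla P_\tau-\nabla P_\sigma,e\rangle\ge\Delta_\lambda(z)/\sqrt k$. The tangent planes of $P_\tau$ and $P_\sigma$ at $z$ give
$$P(z+he)+P(z-he)-2P(z)\ge\lambda\Delta_\lambda(z).$$
These second differences are nonnegative everywhere. Their integral along any segment parallel to $e$ telescopes and is at most $2h^2\operatorname{Lip}(P)$. Sum over the coordinate directions and integrate over $[-R,R]^k$. ∎

The second lemma handles the remaining near-ties.

**Lemma 3.2.** Let $q\ge3$, and let $K\subset\mathbb R^q$ be convex with diameter at most $D$. Suppose that $G$ is $C^2$ and $\|D^2G-J\|\le1/2$ on $K$, for a fixed orthogonal matrix $J$. Then
$$\operatorname{vol}\{x\in K:|G(x)|\le s\}\le C(q)\,sD^{q-2}.$$

*Proof.* We have $\frac12|x-y|\le|\nabla G(x)-\nabla G(y)|\le\frac32|x-y|$. Hence there is at most one critical point, and the set $K_\tau=\{\tau\le|\nabla G|<2\tau\}$ has diameter at most $\min(8\tau,D)$.

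Cover $K_\tau$ by $C(q)$ balls centered in it, of radius $\min(\tau,D)/3$. On the part of each ball in $K$, one fixed directional derivative is at least $\tau/2$. By Fubini's theorem, $K_\tau$ contributes at most $C\min(\tau,D)^{q-1}s/\tau$. Sum over $\tau\in2^{\mathbb Z}$, using $q>2$. ∎

## 4. Examples

**Example 4.1.** The predator-prey model of [1, Example 4.1] is
$$\dot x=2x-\theta xy,\qquad \dot y=\tfrac14\theta xy-2y,$$
with initial state uniform on $[1,2]^2$ and $\Theta=[2,4]$. Since $\partial_\theta x(t)=-tx(0)y(0)+O(t^2)$, any sufficiently early observation time satisfies (2.3) on its own. If such a time is included, Theorem 2.1 gives the resolution limit $N^{-1/2}$.

**Example 4.2.** The ocular model of [1, Example 4.3] has two compartments of four species and seven rate constants. Take the initial state with all concentrations equal to one, and put $\alpha=(1,3,1,-2)$, $\beta=(-2,-3,1,1)$ and $\mathbf 1=(1,1,1,1)$. Up to nonzero factors, the derivatives of the vector field in the rate constants are
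$$(\alpha,\alpha),\quad(\beta,\beta),\quad\Big(-e_i,\tfrac{V_{\rm vit}}{V_{\rm aq}}e_i\Big)\ \ (i=1,\dots,4),\quad(0,\mathbf 1).$$
They are linearly independent because $\alpha,\beta,\mathbf 1$ are. Thus $DF_t(\theta_0)$ is injective for small $t>0$. By analyticity in $t$, it is injective for all but finitely many $t\in(0,T]$.

For such observation times, Theorem 2.2 applies with $k=6$ and with $k_{\rm on}$ as the small parameter. Its variability is erased when its relative spread is below $cN^{-1/6}$, so detecting a spread ten times smaller takes on the order of $10^6$ times more trajectories. This gives a mechanism for the poor reconstruction of $k_{\rm on}$ seen in [1]. That experiment also has correlated parameters and random initial states, so it is not literally an instance of the theorem.

## 5. Summary and conclusions

Identifiability does not make minimization of the local time-decoupled squared $W_2$ loss sufficient for reconstruction. The parameter must also move the state by more than the spacing between samples created by the other sources of randomness. We found this threshold for three such sources, and for two of them we showed that the minimizer below it is exactly deterministic. These are properties of global minimizers, so a richer generator for the affected parameter or longer training cannot remove them.

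Our results concern the expected loss and not its value on one fixed data set, and the constants are not optimized. The collapse in Theorem 2.1 is only approximate. Theorem 2.2 assumes separately generated blocks, a regular density for the large block, and a small fixed overall scale. Unrestricted joint laws, nonlinear SDEs and jump-diffusions are not treated here.

## Appendix A. Proof of Theorem 2.1

**Part 1.** The total weight of trajectory $j$ in (2.1) is $\omega_j/N$, where $\omega_j=\sum_{b:\,j\in I_b}|I_b|^{-1}$. Since $\sum_j\omega_j=N$, we have $\mathbb E\omega_1=1$.

Also $\omega_j\le C$, by a covering argument in the spirit of Stone [20]. Partition the ball of radius $\delta$ about $x_j$ into $C(d)$ sets of diameter at most $\delta$. The indices $b$ with $x_b$ in any one of them contribute at most $1$. For $\delta=\infty$, simply $\omega_j=1$.

Put
$$S(\theta)=\sum_t|X_1(t)-F_t(x_1,\theta)|^2,\qquad U(\theta)=\mathbb E[\omega_1S(\theta)],$$
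$$\Psi(\theta)=\mathbb E\Big[\omega_1\sum_t\min_{i\le N}|X_i(t)-F_t(x_1,\theta)|^2\Big].$$
Let $\bar\theta$ minimize $U$ on $\Theta$. Nearest neighbors bound the loss from below, and the identity permutation bounds it from above. Hence
$$\int\Psi\,\mathrm d\hat\mu\le\mathcal L(\hat\mu)\le\mathcal L(\delta_{\bar\theta})\le U(\bar\theta)\le U(\theta_0)\le C\varepsilon^2.\tag{A.1}$$

Expand the square in $U$ about $\bar\theta$. The term linear in $\theta-\bar\theta$ is nonnegative because $\Theta$ is convex. The second-order remainder of $F_t$ is paired with a residual of weighted mean size $O(\varepsilon)$. Since $\varepsilon^d\le c$ is small, (2.3) gives
$$U(\theta)-U(\bar\theta)\ge(c_0-C\varepsilon)|\theta-\bar\theta|^2\ge\tfrac12c_0|\theta-\bar\theta|^2.\tag{A.2}$$
In particular, $|\bar\theta-\theta_0|\le C\varepsilon$.

By (2.3), there is a constant $L_1$ such that $S(\theta)\ge U(\bar\theta)+\varepsilon^2$ whenever $|\theta-\bar\theta|\ge L_1\varepsilon$. Choose a constant $L$ such that $L^2\varepsilon^2\ge U(\bar\theta)+\varepsilon^2$, and such that $S(\theta)\le L^2\varepsilon^2$ whenever $|\theta-\bar\theta|\le L_1\varepsilon$. In both ranges,
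$$\mathbb E[\omega_1\min\{S(\theta),L^2\varepsilon^2\}]\ge U(\bar\theta)+c\min\{|\theta-\bar\theta|^2,\varepsilon^2\}.$$

The flow is injective in $x$ with Jacobian bounded below, so each $X_i(t)$ has a bounded density. The probability that some $X_i(t)$ with $i\ne1$ lies within $L\varepsilon$ of $F_t(x_1,\theta)$ is therefore at most $CN\varepsilon^d$. Outside this event, the sum defining $\Psi$ is at least $\min\{S(\theta),L^2\varepsilon^2\}$. Consequently
$$\Psi(\theta)\ge U(\bar\theta)+c\min\{|\theta-\bar\theta|^2,\varepsilon^2\}-CN\varepsilon^{d+2}.$$
Together with (A.1), this proves part 1.

**Part 2.** Replacing the initial states in $I_b$ by $x_b$ moves each state by at most $C\delta$. Condition on the initial states, and use the single-time lower bound and the joint convexity of $W_2^2$. This gives
$$cW_2^2(\mu,\hat\mu)-C\delta^2\le\mathcal L(\hat\mu)\le\mathcal L(\mu)\le C\delta^2+C\varepsilon^2\,\mathbb E\,e(|I_1|).$$
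Here $e(n)$ is the supremum, over laws on the unit ball, of the expected squared $W_2$ distance between two independent $n$-point empirical measures. It is bounded and tends to zero.

Partition $K$ into $C\delta^{-d}$ sets of diameter at most $\delta$. At most $Cn\delta^{-d}$ initial states lie in sets containing at most $n$ of them. Hence $\mathbb P(|I_1|\le n)\le Cn/(N\delta^d)\to0$ for each $n$, and $\mathbb E\,e(|I_1|)\to0$. Dividing by $\varepsilon^2$ finishes the proof. ∎

## Appendix B. Proof of Theorem 2.2

**Step 1: coordinates.** Replace $F_t$ by $a^{-1}[F_t(\theta_0+a(u,v))-F_t(\theta_0)]$. This only multiplies the loss by a constant. We suppress $t$ when possible.

By injectivity,
$$DF(\theta_0)(u,v)=E(Su+S'v)+Qv,$$
where $E^\top E=I_k$, $E^\top Q=0$, $S$ is invertible and $Q$ is injective. Put $w=Su+S'v$, and choose $R$ so that $B_R$ contains a neighborhood of all possible values of $w$. The state is then
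$$G(w,v)=Ew+Qv+\mathcal R(w,v),\qquad \|\mathcal R\|_{C^2(B_R\times\mathbb B)}\le\eta.\tag{B.1}$$
We can make $\eta$ as small as we wish by choosing $a_0$. The constants below do not depend on $\eta$. For small $\eta$, the map $G$ is bi-Lipschitz.

Put $Z_i=Su_i+S'v_i$ and $\hat Z_j=S\hat u_j+S'\hat v_j$. Given all $v_i$ and $\hat v_j$, these points are independent with uniformly bounded densities. Minimizing the cost is the same as maximizing the profit for
$$\pi_{ij}(z,w)=\langle G(z,v_i),G(w,\hat v_j)\rangle=\langle z,w\rangle+\langle Qv_i,Q\hat v_j\rangle+O(\eta).\tag{B.2}$$
The error term is $O(\eta)$ in $C^2$, jointly in all four variables. Thus (3.2) holds with a suitable constant in place of $M$, the same for all $t$. Let $r$ be given by (3.1) for that constant. For part 1, assume that $\varepsilon\le\eta r$.

**Step 2: the numbers $c_i$ are nearly equal.** Below, $o(1)$ refers to $N\to\infty$ and is uniform over the admissible laws and minimizers. Empirical measures on a fixed compact set converge in mean, uniformly over their laws. Hence
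$$\mathcal L(\hat p,\hat\rho)\le\mathcal L(p,\rho)=o(1).\tag{B.3}$$
We claim that $\Omega=\max_ic_i-\min_ic_i$ satisfies $\mathbb E\Omega=o(1)$.

Reassigning a single column shows that $\Omega\le C$, and that each $c_i$ exceeds the full optimal cost by at most $C$. Fix $m$ and divide $[-1,1]^k$ into $m^k$ equal cubes. By $p\ge1/M$ and (B.3), there is $b=b(m)>0$ such that, with probability $1-o(1)$,

- every cube contains at least $bN$ of the $u_i$;
- $\max_ic_i<(bN-1)/m^2$.

On this event, fix $i\ne i'$ and take the matching that realizes $c_{i'}$. Every cube contains a row whose partner is within distance $1/m$. Once $\varepsilon\le1/m$, we can follow adjacent cubes to find distinct rows
$$i=l_0,l_1,\dots,l_L=i',\qquad L\le Cm,\qquad|X_{l_q}-X_{l_{q+1}}|\le C/m,$$
such that every intermediate row has its partner within $1/m$.

Move the partner of each $l_q$, $q<L$, to $l_{q+1}$. This frees row $i$. The first move costs at most $C/m$, and each other move costs at most $C/m^2$. Thus $c_i\le c_{i'}+C/m$. Since $m$ is arbitrary, the claim follows.

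Let $\operatorname{dist}(y)=\min_i|X_i-y|$, and let $i(y)$ attain the minimum in (2.6). Then
$$\operatorname{dist}(y)^2\le|X_{i(y)}-y|^2\le\varphi(y)-\min_ic_i\le\operatorname{dist}(y)^2+\Omega.\tag{B.4}$$
A state with parameter $(u,v)$ has $\operatorname{dist}\ge c(|v|-\varepsilon)_+$. For $v=0$, we have $\mathbb E\operatorname{dist}^2=o(1)$ uniformly in $u\in[-1,1]^k$. Therefore
$$\Phi(v)-\Phi(0)\ge c(|v|-\varepsilon)_+^2-o(1).$$
By Lemma 2.1, $\hat\rho$ is supported in a ball of radius $o(1)$ about zero.

Put $\bar\varphi(w,v)=\mathbb E\varphi(G(w,v))$. We always have
$$\varphi(y')-\varphi(y)\le2|X_{i(y)}-y|\,|y'-y|+|y'-y|^2.$$
Together with (B.4), this shows that $\bar\varphi$ has Lipschitz constant $o(1)$ on any $o(1)$-neighborhood of the convex set $S[-1,1]^k\times\{0\}$.

**Step 3: comparing two support points.** Let $v_+,v_-$ be distinct points of $\operatorname{supp}\hat\rho$. Let $v_0$ be their midpoint, and put $h=|v_+-v_-|$. Lemma 2.1 gives
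$$\Phi(v_+)+\Phi(v_-)-2\Phi(v_0)\le0.\tag{B.5}$$

For $*\in\{+,-,0\}$, write $\bar\varphi_*=\bar\varphi(\cdot,v_*)$, and let $q_*$ be the density of $S\hat u_1+S'v_*$. Then $q_\pm=q_0(\cdot\mp b)$ for a vector $b$ with $|b|\le Ch$. The contribution of time $t$ to (B.5) equals
$$\int(\bar\varphi_++\bar\varphi_--2\bar\varphi_0)q_-+\int(\bar\varphi_+-\bar\varphi_0)(q_+-q_-)+\int\big(\bar\varphi_0(\cdot+b)-\bar\varphi_0\big)(q_0-q_-).\tag{B.6}$$
By Step 2 and (2.4), the last two integrals are $o(1)h^2$.

For the first integral, let $w$ have density $q_-$, so that we are in the matching problem with $\hat v_1=v_-$. Put
$$f_i(v)=|X_i-G(w,v)|^2+c_i,$$
and let $i_\pm$ minimize $f_i(v_\pm)$. By (B.1), $D^2f_i\succeq2Q^\top Q-C\eta I\succeq cI$. Using row $i_-$ at the midpoint gives
$$\min_if_i(v_+)+\min_if_i(v_-)-2\min_if_i(v_0)\ge ch^2-\xi,\tag{B.7}$$
where $\xi=f_{i_-}(v_+)-f_{i_+}(v_+)\ge0$ is the gain from changing partner.

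Let $g=\frac12[f_{i_+}(v_-)-f_{i_-}(v_-)]\ge0$. If $i_+\ne i_-$, then $g$ is at least the margin $g_1$. With $\zeta=|Z_{i_+}-Z_{i_-}|$, equation (B.1) and $E^\top Q=0$ give
$$\xi+2g=2\langle X_{i_+}-X_{i_-},G(w,v_+)-G(w,v_-)\rangle\le Ch(\eta\zeta+\varepsilon)\le C\eta h(\zeta+r).\tag{B.8}$$

*Suppose that $\zeta\ge r$.* Condition on everything except $w$. The best profit with column $1$ assigned to row $i$ is $P_i(w)=\langle X_i,G(w,v_-)\rangle$ plus a constant. For small $\eta$,
$$|\nabla P_{i_+}-\nabla P_{i_-}|\ge\zeta-C(\eta\zeta+\varepsilon)\ge\zeta/2.$$
Since $g\le C\eta h\zeta$, we get $\zeta\le2\Delta_{C\eta h}(w)$. The density $q_-$ is bounded, so Lemma 3.1 yields
$$\mathbb E[\xi;\,\zeta\ge r]\le C\eta h\,\mathbb E\Delta_{C\eta h}(w)\le C\eta^2h^2.$$

*Suppose that $\zeta<r$.* Either $i_+=i_-$ and $\xi=0$, or (B.8) gives both $\xi\le C\eta hr$ and $g_1\le C\eta hr$.

Insert these estimates into (B.5)–(B.7). For small $\eta$ and large $N$, the terms $C\eta^2h^2$ and $o(1)h^2$ are absorbed. Dividing by $h$ leaves
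$$|v_+-v_-|\le C\eta r\sum_{t\in\mathcal T}\mathbb P\Big(g_1^{(t)}\le C\eta r|v_+-v_-|\ \Big|\ \hat v_1=v_-\Big).\tag{B.9}$$
This also holds trivially when $v_+=v_-$.

**Step 4: exact collapse.** Let $D=\operatorname{diam}\operatorname{supp}\hat\rho$. Bounding the probabilities in (B.9) by one gives $D\le C\eta r$. By (B.2),
$$|\nabla\pi_{ij}-\nabla\pi_{i'j'}|\le C\eta(\varepsilon+D)\le r.$$
So (3.3) holds. Apply Theorem 3.1 conditionally on all $v_i$ and $\hat v_j$, and then average. By exchangeability, $\mathbb P(g_1^{(t)}\le s)\le Cs/r^2$.

Now replace $|v_+-v_-|$ by $D$ on the right of (B.9), and integrate over $v_-$ with respect to $\hat\rho$. For every $v_+$ in the support,
$$\int|v_+-v|\,\hat\rho(\mathrm dv)\le C\eta r\cdot\frac{\eta rD}{r^2}=C\eta^2D.$$
The triangle inequality gives $D\le2C\eta^2D$. For small $\eta$ this forces $D=0$, which proves part 1.

**Step 5: reconstruction above the threshold.** We use the following known bound (see [16]). If $k\ge3$ and $p$ is bounded above and below on a cube, its $n$-point empirical measure $p_n$ satisfies $\mathbb EW_2^2(p_n,p)\le Cn^{-2/k}$.

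The bi-Lipschitz property and the joint convexity of $W_2^2$ give
$$cW_2^2(\rho,\hat\rho)\le\mathcal L(\hat p,\hat\rho)\le\mathcal L(p,\rho)\le C\,\mathbb EW_2^2\big((p\otimes\rho)_N,p\otimes\rho\big).$$
Partition $\{|v|\le\varepsilon\}$ into $m=m(L)$ cells of diameter at most $\varepsilon/L$. We transport in three stages.

1. Round $v$ to a representative of its cell, in both measures. This costs at most $C\varepsilon^2/L^2$.
2. Given the cell counts $n_1,\dots,n_m$, transport the $u$-values in each cell to $p$. This costs at most $CN^{-1}\sum_ln_l^{1-2/k}\le C(m/N)^{2/k}$.
3. Correct the cell masses by moving only $v$. This costs at most $C\varepsilon^2\sqrt{m/N}$ in expectation.

Hence
$$\frac{W_2^2(\rho,\hat\rho)}{\varepsilon^2}\le C\bigg(\frac1{L^2}+\Big(\frac m{N\varepsilon^k}\Big)^{2/k}+\sqrt{\frac mN}\bigg).$$
Let $N\varepsilon^k\to\infty$ and then $L\to\infty$. ∎

## Appendix C. Proof of Theorem 2.3

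The proof tests the optimality condition with a convex function. Convexity of transport potentials is also used to determine the sign of a Wasserstein bias in [11].

Translate so that $\bar\theta=0$, subtract the mean state, and put $r=N^{-1/d}$. Fix $t$, and let $\gamma=\mathcal N(0,\Gamma)$ with $\Gamma=\Gamma_t$. For $d\ge3$, Ledoux and Zhu [17] proved that $\mathbb EW_2^2(\gamma_N,\gamma)\le Cr^2$. Their statement for the standard Gaussian transfers by a linear map.

Let $Y=Y_1$, and let $X$ be its optimal partner. By exchangeability, $X$ has the law of $G_t+H_t\theta$, and $\mathbb E|X-Y|^2$ is the time-$t$ term of the loss. The function $\bar\varphi=\mathbb E\varphi_t$ is locally Lipschitz with quadratic growth, and
$$\nabla\bar\varphi(y)=2\,\mathbb E[Y-X\mid Y=y]\quad\text{for almost every }y.\tag{C.1}$$

**Part 1.** Let $\hat\mu$ be a minimizer, and assume that $\varepsilon\le r$. Comparison with $\delta_0$ gives
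$$\mathbb E|X-Y|^2\le C(r^2+\varepsilon^2)\le Cr^2.\tag{C.2}$$
Thus, for a large constant $L$, the event $\mathcal E=\{|X|\le L,\ |X-Y|\le Lr\}$ has probability at least $3/4$.

For a unit vector $e$ and $\beta>0$, consider the set $\{x:|x-Y|\le Lr,\ |\langle x-Y,e\rangle|\le\beta r\}$. The probability that it contains some $X_i$ is at most $CN\beta L^{d-1}r^d$. This is at most $1/4$ for a small constant $\beta$. Therefore
$$\mathbb E[\langle X-Y,e\rangle^2;\,\mathcal E]\ge cr^2\qquad\text{for every unit vector }e.\tag{C.3}$$

Put $b=H_t\hat\theta$, $S=\mathbb E|b|^2$ and $\kappa=|\mathbb Eb|+S$. Let
$$e_b(y)=\exp\big(\langle\Gamma^{-1}b,y\rangle-\tfrac12\langle\Gamma^{-1}b,b\rangle\big).$$
The density of $Y$ with respect to $\gamma$ is $f=\mathbb Ee_b$. Define the convex function
$$\psi(y)=\int_0^\infty\big(\mathbb Ee_{b(s)}(y)-1\big)\,\mathrm ds,\qquad b(s)=e^{-s\Gamma^{-1}}b.$$
The operator $\mathcal A=\Delta-\langle\Gamma^{-1}y,\nabla\rangle$ satisfies $\partial_se_{b(s)}=\mathcal Ae_{b(s)}$, so $-\mathcal A\psi=f-1$. Consequently
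$$\int\psi\,\mathrm d\gamma=0,\qquad\int\chi(f-1)\,\mathrm d\gamma=\int\langle\nabla\chi,\nabla\psi\rangle\,\mathrm d\gamma\tag{C.4}$$
whenever $\chi$ is locally Lipschitz and $\chi,\nabla\chi$ grow at most exponentially.

Since $b$ is bounded, Taylor expansion in $b$ and differentiation in $y$ give, with $\omega(y)=e^{C(1+|y|)}$,
$$f\ge\omega^{-1},\qquad|f-1|+|\nabla\psi|\le\omega\kappa,\qquad\omega^{-1}V\preceq D^2\psi\preceq\omega V.\tag{C.5}$$
Here $V=\int_0^\infty\mathbb E[(\Gamma^{-1}b(s))(\Gamma^{-1}b(s))^\top]\,\mathrm ds$, and $\operatorname{tr}V=\frac12\mathbb E\langle b,\Gamma^{-1}b\rangle\asymp S$.

By (C.1), (C.2), (C.4), (C.5) and the Cauchy–Schwarz inequality,
$$\frac12\int\bar\varphi(f-1)\,\mathrm d\gamma=\mathbb E\frac{\langle Y-X,\nabla\psi(Y)\rangle}{f(Y)}\ge\mathbb E\psi(Y)-\mathbb E\psi(X)+\mathbb E\mathcal B-Cr\kappa^2,\tag{C.6}$$
where $\mathcal B=\psi(X)-\psi(Y)-\langle\nabla\psi(Y),X-Y\rangle\ge0$. We estimate the three expectations.

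- By (C.4), $\mathbb E\psi(Y)=\int|\nabla\psi|^2\mathrm d\gamma$. Taking for $\chi$ the coordinate functions and $|y|^2$ shows that this is at least $c\kappa^2$.
- Since $\mathbb E\theta=0$, Taylor's theorem and (C.5) give $\mathbb E\psi(X)\le\int\psi\,\mathrm d\gamma+C\varepsilon^2S=C\varepsilon^2S$.
- On $\mathcal E$, (C.5) gives $\mathcal B\ge c\langle X-Y,V(X-Y)\rangle$. Diagonalizing $V$ and using (C.3), we get $\mathbb E\mathcal B\ge cr^2S$.

Sum (C.6) over $t$. Since $0\in\Theta$, Lemma 2.1 yields
$$0\ge\frac12\Big(\int\Phi\,\mathrm d\hat\mu-\Phi(0)\Big)\ge\sum_t\big[(c-Cr)\kappa_t^2+(cr^2-C\varepsilon^2)S_t\big].$$
If $N$ is large and $\varepsilon/r$ is small, every $S_t$ vanishes. As $\sum_tH_t^\top H_t$ is invertible, $\hat\mu=\delta_0$.

**Part 2.** Translating all simulated points by one vector does not change the optimal permutation. Hence $\mathcal L(\delta_\theta)=\mathcal L(\delta_0)+\sum_t|H_t\theta|^2$, and it suffices to exclude $\delta_0$. Suppose that it is a minimizer.

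Let $\theta'$ be an independent copy of $\theta$. Talagrand's inequality $W_2^2(\cdot,\gamma)\le C\operatorname{KL}(\cdot\,|\,\gamma)$ [18] and the bound of relative entropy by chi-square divergence give
$$W_2^2(\operatorname{law}X,\gamma)\le C\big(\mathbb Ee^{\langle H_t\theta,\Gamma^{-1}H_t\theta'\rangle}-1\big)\le C\varepsilon^4.$$
Coupling each data point optimally to a Gaussian point and applying [17], we obtain
$$\mathbb E|X-Y|^2\le C(r^2+\varepsilon^4).\tag{C.7}$$

Let $K_t$ be the Hessian at zero of $b\mapsto\int\bar\varphi(y+b)\,\gamma(\mathrm dy)$, and let $M_t=H_t\operatorname{Cov}(\theta)H_t^\top$. Gaussian integration by parts and (C.1) give $K_t\Gamma=2\mathbb E[(Y-X)Y^\top]$. Since $\mathbb E[XX^\top-YY^\top]=M_t$,
$$\tfrac12(K_t\Gamma+\Gamma K_t)=\mathbb E[(X-Y)(X-Y)^\top]-M_t.$$
The map $K\mapsto\frac12(K\Gamma+\Gamma K)$ is positive definite for the trace inner product. Also $\|M_t\|\le C\varepsilon^2$ and $\sum_t\|M_t\|^2\ge c\varepsilon^4$. With (C.7), this gives
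$$\operatorname{tr}\big(\operatorname{Cov}(\theta)D^2\Phi(0)\big)=\sum_t\operatorname{tr}(M_tK_t)\le-c\varepsilon^4+C\varepsilon^2(r^2+\varepsilon^4).$$
The right side is negative when $\varepsilon/r$ is large and $\varepsilon$ is small. But Lemma 2.1 says that the interior point $0$ minimizes $\Phi$, so $D^2\Phi(0)\succeq0$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 3.1

**Uniqueness.** Let $\sigma\ne\tau$, and choose $j$ with $i=\sigma(j)\ne\tau(j)$. As a function of $(z,w)=(Z_i,\hat Z_j)$,
$$P_\sigma-P_\tau=\pi_{ij}(z,w)-\pi_{ij'}(z,\hat Z_{j'})-\pi_{i'j}(Z_{i'},w)+\text{const},\tag{D.1}$$
where $i'=\tau(j)$ and $j'=\tau^{-1}(i)$. By (3.2), its Hessian is within $3/10$ of $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. Lemma 3.2 applies with $q=2k\ge4$ and shows that ties have probability zero. The same holds in every subproblem.

**Steep vertices.** Let $\sigma$ be optimal, and suppose that $g_j\le s$. There is a permutation $\tau$ with $P_\sigma-P_\tau\le s$ that differs from $\sigma$ on a single cycle through $j$. Indeed, undoing any other cycle cannot lower the profit. Write this cycle as
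$$j_1=j,\qquad\sigma(j_q)=i_q,\qquad\tau(j_q)=i_{q+1}\qquad(q\bmod n),\quad n\ge2.$$

Regard $G=P_\sigma-P_\tau$ as a function of all the points. By (3.2) and (3.3),
$$|\nabla_{\hat Z_{j_q}}G|\ge\tfrac9{10}|Z_{i_q}-Z_{i_{q+1}}|-r,\qquad|\nabla_{Z_{i_q}}G|\ge\tfrac9{10}|\hat Z_{j_q}-\hat Z_{j_{q-1}}|-r.$$
Call a row or column of the cycle *steep* if the gradient of $G$ in its point has norm at least $2r$. If a vertex is not steep, its two neighbors on the cycle are within $4r$ of each other.

**Cycles with a steep vertex.** A *chain* is an ordered list of distinct rows, or of distinct columns, whose consecutive points are within $4r$. Call a chain *unstable* if, for some permutation $\tau'$ with $P_\sigma-P_{\tau'}\le s$, the gradients of $P_\sigma-P_{\tau'}$ in the points of the chain have a sum of norm at least $r$.

Inspect the vertices in the order $i_1,j_1,i_2,j_2,\dots$. If the first steep vertex is $j_p$, then $(j_1,\dots,j_p)$ is a chain. The gradient sums over its first $p-1$ and first $p$ entries differ by a vector of norm at least $2r$. So one of these initial segments is a nonempty unstable chain starting at $j$.

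If the first steep vertex is $i_p$, the same reasoning gives an unstable chain of rows starting at $\sigma(j)$. Since $\sigma$ is a bijection, the number of columns $j$ in these two cases is at most the total number of unstable chains.

Fix an ordered list of $q$ rows or $q$ columns. Use as coordinates its first point $z$ and its $q-1$ consecutive differences, and fix these differences and all other points. Changing $z$ translates the whole list. The admissible $z$ form a compact convex subset of $B_R$, on which every profit has gradient and Hessian bounded by $Cq$.

Instability implies $\Delta_{s/r}(z)\ge r$. By Lemma 3.1 and Markov's inequality, this occurs on a set of volume at most $Cqs/r^2$. The joint density of the listed points is at most $M^q$, and in a chain each difference lies in $B_{4r}$. By (3.1), the expected number of unstable chains is at most
$$2\sum_{q\ge1}N^qM^q\operatorname{vol}(B_{4r})^{q-1}\,\frac{Cqs}{r^2}\le\frac{CNs}{r^2}.\tag{D.2}$$

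**Cycles with no steep vertex.** Fix $j=j_1$, the length $n$, and the lists $(i_2,\dots,i_n)$ and $(j_2,\dots,j_n)$. There are at most $N^{2(n-1)}$ choices of these lists.

We do not need to sum over $i_1$. Delete the listed rows and columns. On the event under consideration, the restriction of $\sigma$ is the unique optimal matching of the remaining points. Therefore $i_1$ is the partner of $j_1$ in the reduced problem, and it is determined by the remaining points. Condition on those points. The deleted points are still independent, with densities at most $M$.

Both $(i_1,\dots,i_n)$ and $(j_1,\dots,j_n)$ must be chains, and $|G|\le s$. Integrate first over $(Z_{i_n},\hat Z_{j_n})$. This pair is confined to the intersection of $B_R\times B_R$ with a product of two balls of radius $4r$, and $G$ has the form (D.1) there. By Lemma 3.2, the integral is at most $Csr^{2k-2}$.

Each of the other $2(n-2)$ deleted points contributes a factor of at most $M\operatorname{vol}(B_{4r})=1/(2N)$. The probability that column $j$ has such a cycle is thus at most
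$$\sum_{n\ge2}N^{2(n-1)}(2N)^{-2(n-2)}\,Csr^{2k-2}\le CN^2r^{2k-2}s\le\frac{Cs}{r^2}.\tag{D.3}$$

Adding (D.2) and the sum of (D.3) over $j$ gives $\sum_j\mathbb P(g_j\le s)\le CNs/r^2$, which is (3.4). ∎
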